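# Partially Collapsed Gibbs Samplers: Prescribing the Convergence Rates of Asymmetric Scans

Claude

*Autonomous unpublished manuscript*

Blocking, collapsing, and partial collapsing turn one Gibbs sampler into a family of samplers, which one would like to rank without knowing the target. Isolated examples show that drawing more components in a step can worsen the rate of convergence, that is, the $L^2$ spectral radius. Here we show that, after trivial identifications, the rates of asymmetric scans obey no relation at all. Take any finite list of deterministic scans, whose steps may overlap. Suppose that no scan has a redundant step or repeats a shorter scan, that none is a cyclic shift of its own reversal, and that no two agree up to shift and reversal. Then any numbers in $(0,1)$ are the exact rates of these scans for a single Gaussian target with vector components of sufficiently large dimension. Moreover, an ordinary Gibbs sampler with three or more steps can have rate $\varepsilon$ while all of its partially collapsed versions have rate at least $1-\varepsilon$, except those that draw directly from the target or merely shift or reverse the parent. The results concern asymptotic rates, not finite-time mixing.

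## 1 Introduction

The *partially collapsed Gibbs* (PCG) sampler of van Dyk and Park (2008) is derived from a parent Gibbs sampler by enlarging the set of components drawn in some steps (marginalization), reordering the steps (permutation), and discarding unused draws (trimming). Van Dyk and Park prove that enlarging the first step cannot increase the maximal lag-one autocorrelation. They use this to argue that marginalization lowers an upper bound on the spectral radius, the cyclic-permutation bound. Their conclusion is sometimes summarized by saying that a PCG sampler is never less efficient than its parent (e.g., Pereyra *et al.*, 2016). We ask how much of this can hold for the spectral radius itself.

Not all of it can, since Liu *et al.* (1994) and Roberts and Sahu (1997) give Gaussian targets for which blocking worsens the rate. In the other direction, the existence of a spectral gap is shared by all orderings of a Gibbs sampler (Chlebicka *et al.*, 2025) and is inherited by its blocked and collapsed versions (Mak and Hobert, 2026). Quantitative comparisons between scans are available for operator norms (Gaitonde and Mossel, 2024; Kwon, 2026). These results leave room for several improvements of the PCG theory. Some patterns of marginalization might always be safe. The loss in rate might be bounded. At least one of the many PCG samplers derived from a parent might always be as fast as the parent.

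We show that, trivial cases aside, all three fail for every ordinary parent with three or more steps. This follows from a more general result, Theorem 1: the rates of finitely many inequivalent asymmetric scans, free of redundancy and repetition, can be prescribed simultaneously and exactly in $(0,1)$. Asymmetry cannot be dropped, because the rate of a symmetric parent does constrain the rates of its PCG samplers.

The construction uses three tools. *Interpolation* supplies a path of targets along which every sampler goes from fast to slow. *Selection* supplies a pattern of dependence that one scan detects and that the other scans, and all reversed scans, do not. *Displacement* shows that a small nonsymmetric perturbation can move eigenvalues from the slow end of the path to the fast end. Selection lets us apply such a perturbation to each scan separately, although the scans share one symmetric precision matrix.

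## 2 Motivating Examples

Let $X=(X_1,\dots,X_J)$ have distribution $\pi$, where the components may be vectors. A *schedule* is a list $w=(S_1,\dots,S_m)$ of subsets with union $\{1,\dots,J\}$, which we extend periodically to $(S_p)_{p\in\mathbb Z}$. Step $p$ draws the components in $S_p$ given the others. A schedule is *ordinary* if its steps form a partition, and *proper* if no step draws all the components.

The forward operator on $L_0^2(\pi)$ is $F_w=F_{S_1}\cdots F_{S_m}$, where the orthogonal projection $F_S$ is conditional expectation given the components outside $S$. The *rate* is $r(w)=\operatorname{spr}(F_w)$, with $\operatorname{spr}$ denoting spectral radius.

A *descendant* of a schedule is obtained by enlarging and permuting its steps. Trimming preserves the transition kernel, so every PCG sampler has the rate of a descendant of its parent. For example, the four-step parent and the PCG sampler in Section 2 of van Dyk and Park (2008) correspond to

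$$(\{1\},\{2\},\{3\},\{4\}),\qquad\qquad\text{(Sampler A)}$$

$$(\{1,3\},\{1,4\},\{1\},\{2\}).\qquad\text{(Sampler B)}$$

Take a Gaussian target with scalar components in which $X_4$ is independent of the rest. Let the precision matrix $Q$ have unit diagonal, $Q_{12}=Q_{23}=-1/2$, and $Q_{13}=1/4$. The nonzero eigenvalues of the iteration matrix of Sampler A solve $\lambda^2-\lambda/2+1/16=0$, so its rate is $1/4$. The rate of Sampler B is the squared multiple correlation of $X_2$ with $(X_1,X_3)$, which is $2/5$. This is the phenomenon found by Liu *et al.* (1994). Theorem 1 shows that the pair $(1/4,2/5)$ can be replaced by any point of $(0,1)^2$.

Some relations among rates hold for every target. Cyclic shifts and reversal preserve the rate. So does deleting a step that is contained in a cyclically adjacent step, because $F_SF_{S'}=F_{S'}F_S=F_{S'}$ when $S\subseteq S'$. Repeating a schedule $k$ times raises its rate to the power $k$. We therefore make the following definitions.

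* A schedule is *minimal* if $m\ge2$, neither of $S_p,S_{p+1}$ contains the other for any $p$, and $m$ is the least period.
* Two schedules are *equivalent* if their periodic sequences agree after a shift, or after a shift and a reversal.
* A minimal schedule is *symmetric* if it is a shift of its own reversal $(S_{-p})$, and *asymmetric* otherwise.

Deleting redundant steps turns any proper schedule into $k\ge1$ repetitions of a minimal one. We fix such a reduction and call the minimal schedule the *core*. Every ordinary schedule with at least three steps is minimal and asymmetric. So is the core $(\{1,3\},\{1,4\},\{2\})$ of Sampler B.

A symmetric minimal schedule satisfies $S_{a-p}=S_p$ for some $a$ and all $p$. Adjacent steps differ, so both $a$ and $a+m$ are even. After a shift, the schedule is thus a forward and backward sweep $(S_0,\dots,S_{m/2},\dots,S_1)$, and

$$r(w)=\|F_{S_0}F_{S_1}\cdots F_{S_{m/2}}\|^2. \tag{1}$$

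To see what asymmetry provides, consider the schedule $(\{1\},\{2\},\{3\})$. Starting at Step 1, it takes one iteration to visit the components in the order $1231$ and two iterations to visit them in the order $12121$. The reversed words, $1321$ and $12121$, both take two. The formal difference $1231-12121$ is therefore detected in one direction and cancels in the other. We shall build such differences into the target and use them as one-way couplings.

## 3 Basic Tools

Let $\pi=\mathrm N(0,Q^{-1})$, with each coordinate assigned to one of the $J$ components, and let $\|x\|_Q^2=x^\top Qx$. Unlabelled matrix norms are Euclidean operator norms. Let $M_S$ be the matrix that replaces the coordinates in the components $S$ by their conditional mean. Thus $y=M_Sx$ means

$$y_j=x_j\quad(j\notin S),\qquad (Qy)_j=0\quad(j\in S), \tag{2}$$

and $M_S$ is an orthogonal projection for $\|\cdot\|_Q$. Put $T_w=T_w(Q)=M_{S_1}\cdots M_{S_m}$.

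The operator $F_w$ maps the function $a^\top QX$ to $(T_wa)^\top QX$. The maximal correlation of jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence $\|F_w^n\|=\|T_w^n\|_Q$ and $r(w)=\operatorname{spr}(T_w)$; see also Roberts and Sahu (1997). A vector whose norm is preserved by $T_w$ is fixed by every step and so satisfies $Qx=0$. Thus $r(w)<1$.

We also use a version of the inclination of Badea *et al.* (2011),

$$\theta(Q)=\min_{x\ne0}\ \max_{S\subsetneq\{1,\dots,J\}}\frac{\|x-M_Sx\|_Q}{\|x\|_Q}.$$

By telescoping, for any proper subsets $S_1,\dots,S_n$,

$$\|F_{S_1}\cdots F_{S_n}\|\ge1-n\,\theta(Q). \tag{3}$$

For a direct sum of precision matrices, each rate is the maximum over the summands, and $\theta$ is at most the minimum.

**3.1 Interpolation.** For $0\le t<1$, let $Q(t)$ be the precision matrix of $J$ scalar components with $\operatorname{Cov}(X_i,X_j)=t^{|i-j|}$.

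**Lemma 1** *Let $w$ be proper. Then $\operatorname{spr}T_w(Q(t))$ tends to $0$ as $t\to0$ and to $1$ as $t\to1$, and $\theta(Q(t))\to0$ as $t\to1$. The number $n_w$ of nonzero eigenvalues of $T_w(Q(t))$, counted with algebraic multiplicity, is constant on $0<t<1$.*

*Proof:* The first limit holds because $T_w(I)=0$.

Unit variances give $|y_j|\le\|y\|_Q$ for all $y$. For the vector $\mathbf 1$ of ones and a proper subset $S$, it follows that $\|M_S\mathbf 1\|_Q\ge1$. Also $\|\mathbf 1\|_Q^2=1+(J-1)(1-t)/(1+t)$. Hence $\|\mathbf 1-M_S\mathbf 1\|_Q^2\le(J-1)(1-t)$, so $\theta(Q(t))\to0$ and $T_w\mathbf 1\to\mathbf 1$ as $t\to1$. We show next that $T_w$ has nonnegative entries. Its spectral radius is then at least its smallest row sum, which tends to $1$.

By the Markov property, $M_S$ is the product of the updates of the maximal runs of consecutive indices in $S$. For an interior run $a<j<b$, the new values satisfy $x_j=\alpha_jx_{j-1}+\gamma_jx_b$, where

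$$\alpha_j=\frac{t(1-t^{2(b-j)})}{1-t^{2(b-j+1)}}>0,\qquad \gamma_j=\frac{t^{b-j}(1-t^2)}{1-t^{2(b-j+1)}}>0.$$

Put $\gamma_b=1$. The update consists of the assignments $x_j\leftarrow(\gamma_j/\gamma_{j+1})x_{j+1}$ for decreasing $j$, followed by $x_j\leftarrow x_j+\alpha_jx_{j-1}$ for increasing $j$. A run containing $1$ or $J$ is updated by assignments $x_j\leftarrow tx_{j\pm1}$.

Thus $T_w$ is a product of nonnegative bidiagonal matrices whose zero patterns do not depend on $t\in(0,1)$. Every minor of a bidiagonal matrix is zero or a product of entries. By the Cauchy–Binet formula, as in the classical theory of totally nonnegative matrices, each minor of $T_w$ is either positive for all $t\in(0,1)$ or zero for all such $t$. The same holds for the sums of principal minors, which are, up to sign, the coefficients of the characteristic polynomial. So the multiplicity of the eigenvalue zero is constant. ■

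**3.2 Selection.** Fix a schedule. For $p\in\mathbb Z$ and a letter $j\in\{1,\dots,J\}$, put

$$p\cdot j=\min\{n\ge p:\ j\in S_n\}.$$

For a word $c=j_1\cdots j_\ell$, define $p\cdot c$ by reading the letters from left to right. The map $p\mapsto p\cdot c$ is nondecreasing and commutes with translation by $m$.

A finite real combination of words $h=\sum_c h_c\,c$ acts on the vector space with basis $\{[p]:p\in\mathbb Z\}$ by $[p]h=\sum_c h_c[p\cdot c]$. This action commutes with the shift $z[p]=[p+m]$. We say that $h$ *vanishes* on the schedule if it acts as zero. Combinations are multiplied by concatenation, and $h^*$ is obtained by reversing every word.

**Lemma 2** *Let $\mathcal W$ be a finite set of pairwise inequivalent, asymmetric minimal schedules. Let $u\in\mathcal W$ have $m$ steps, and let $1\le a\le m$. There are a finite real combination $h$ of nonempty words and a real polynomial $q$, with no zero of modulus greater than one, such that*

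*(i) on $u$, $[a]h=q(z)[1]$, and $[p]h=0$ for $p\not\equiv a\pmod m$;*

*(ii) $h$ vanishes on every other member of $\mathcal W$;*

*(iii) $h^*$ vanishes on every member of $\mathcal W$.*

*Proof:* For a nonempty set $S$, let $c_S$ be a list of its elements, repeated as many times as the greatest length of a schedule in $\mathcal W$. One pass through the list advances the position unless the current step contains $S$, and it never moves beyond such a step. Hence, if some step contains $S$, then $p\cdot c_S$ is the first $n\ge p$ with $S\subseteq S_n$. If no step contains $S$, repeated reading of $c_S$ advances the position without bound.

For a minimal schedule, put $c_{a,n}=c_{S_a}c_{S_{a+1}}\cdots c_{S_n}$. Adjacent steps are incomparable, so $a\cdot c_{a,n}=n$.

Call a nondecreasing integer-valued map $f$ an *embedding* if $S_n\subseteq S_{f(n)}$ on its domain. An embedding never has $f(n)=n\pm1$. Consequently, the inequality $f(n)>n$, once true, persists as $n$ increases, and $f(n)<n$ persists as $n$ decreases.

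*Part 1: for every integer $a$ and all large $n$,*

$$p\cdot c_{a,n}=n\qquad\text{for } a-m<p\le a. \tag{4}$$

The map $f(n)=(a+1)\cdot c_{a,n}$, $n\ge a$, is an embedding with $n<f(n)\le n+m$. The bounded integers $b_k=f(a+km)-km$ obey $b_{k+1}=b_k\cdot c_{a+1,a+m}-m$. They are the iterates of a nondecreasing map, so they are monotone and eventually constant. Thus $f$ agrees for large $n$ with an embedding $\bar f$ of $\mathbb Z$ that commutes with translation by $m$.

The map induced by $\bar f$ modulo $m$ has a periodic point, say $\bar f^{\,l}(b)=b+km$. The embedding $\bar f^{\,l}-km$ fixes every point of $b+m\mathbb Z$, so by persistence it is the identity. Hence $\bar f$ is a nondecreasing bijection, that is, a translation by some $e$ with $0<e\le m$. Since $S_n\subseteq S_{n+e}\subseteq\dots\subseteq S_{n+me}=S_n$, the number $e$ is a period, and $e=m$. Therefore $(a+1-m)\cdot c_{a,n}=n=a\cdot c_{a,n}$ for large $n$, and (4) follows by monotonicity.

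*Part 2: if $f$ is an embedding of the positive integers and $f(n)-n$ is bounded, then $f$ is eventually a translation by a multiple of $m$.*

Let $k$ be the least integer such that $f(n)\le n+km$ for all $n$. Then $f(a)\ge a+1+(k-1)m$ for some $a$. Reading $c_{S_n}$ stops at the first step that contains $S_n$, so induction gives $f(n)\ge(a+1+(k-1)m)\cdot c_{a,n}$ for $n\ge a$. By (4), the right side is eventually $n+km$.

*Part 3: separation of two schedules.* Let $w=(S'_p)$, of length $m'$, be another member of $\mathcal W$ or the reversal of any member. It is minimal and is not a shift of $u$. Write $p\circ c$ for reading in $w$, and $c'_{a,n}$ for the words built from its steps.

By (4) and concatenation, there is a word $c$ such that neither $p\cdot c \bmod m$ nor $p\circ c\bmod m'$ depends on $p$. For each word $d$, there are then integers $\nu(d),\nu'(d)\ge0$ such that, for all $p$,

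$$p\cdot cdc=p\cdot c+m\,\nu(d),\qquad p\circ cdc=p\circ c+m'\nu'(d).$$

Uniformly in $d$, we have $m\nu(d)=1\cdot d+O(1)$ and $m'\nu'(d)=1\circ d+O(1)$. Both functions are unbounded.

We claim that $\nu$ and $\nu'$ are not proportional. Otherwise $1\circ d=\kappa\,(1\cdot d)+O(1)$ for some $\kappa>0$. Taking $d$ to be a high power of $c_S$ shows that each step of either schedule is contained in a step of the other. The nondecreasing maps $\phi(n)=1\circ c_{1,n}$ and $\psi(n)=1\cdot c'_{1,n}$ then satisfy

$$S_n\subseteq S'_{\phi(n)},\qquad S'_n\subseteq S_{\psi(n)},\qquad \phi(n)=\kappa n+O(1),\qquad\psi(n)=n/\kappa+O(1).$$

By Part 2, the compositions $\psi\phi$ and $\phi\psi$ are eventually translations by multiples of $m$ and $m'$. So $\phi$ and $\psi$ are eventually strictly increasing, and $\psi\phi(n+1)=\psi\phi(n)+1$ forces $\phi(n+1)=\phi(n)+1$ for large $n$. Also $S_n\subseteq S'_{\phi(n)}\subseteq S_{\psi\phi(n)}=S_n$ for large $n$. This makes $w$ a shift of $u$, a contradiction.

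Choose $d,d'$ for which $i=\nu(d)\nu'(d')$ and $i'=\nu(d')\nu'(d)$ differ, and put

$$g_w=(cd)^{\nu'(d')}c-(cd')^{\nu'(d)}c.$$

Then $g_w$ vanishes on $w$, while on $u$ we have $[p]g_w=(z^i-z^{i'})[p\cdot c]$.

*Part 4: construction of $h$.* Take a large $n\equiv1\pmod m$ and set

$$h=(c_{a,n}-c_{a-1,n})\Big(\prod_w g_w\Big)c_{a,n},$$

with the product, in any order, over the schedules of Part 3. By (4), on $u$ the first factor sends $[a]$ to $(1-z)[n]$ and annihilates $[p]$ for $p\not\equiv a$. The last factor sends every position to one congruent to $1$. Positions never decrease, so (i) holds with $q$ a product of $1-z$, a nonnegative power of $z$, and binomials $z^i-z^{i'}$. Moreover, $h$ vanishes on every schedule of Part 3, which gives (ii).

Finally, $p\cdot j_1\cdots j_\ell\le n$ if and only if there are $p\le p_1\le\dots\le p_\ell\le n$ with $j_k\in S_{p_k}$ for all $k$. This is equivalent to $(-n)\cdot j_\ell\cdots j_1\le-p$ in the reversed schedule. A combination $h$ vanishes exactly when $\sum_ch_c\,1\{p\cdot c\le n\}=0$ for all $p$ and $n$. Hence $h^*$ vanishes on a schedule exactly when $h$ vanishes on its reversal, and (iii) follows. ■

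**3.3 Displacement.** Symmetric matrices of norm one can be arbitrarily close to nilpotent matrices (cf. Hedlund, 1972; Herrero, 1974). We need the following consequence of this known fact. The proof uses a triangular matrix of the kind studied by Kahan (1973).

**Lemma 3** *Let $Z_w(t)$ be finitely many continuous real square-matrix functions on $[a,b]$, and let $\eta>0$. There are points $t_1,\dots,t_k\in[a,b]$, one of them equal to $b$, and real matrices $Z'_w$ such that $\|Z'_w-\bigoplus_lZ_w(t_l)\|\le\eta$ and $Z'_w$ has the same set of eigenvalues as $Z_w(a)$.*

*Proof:* We may take $[a,b]=[0,1]$. Let $N_0$ be the $k\times k$ matrix with entries $1/(i-j)$ for $i>j$ and zero otherwise. It is a Toeplitz matrix with symbol $f(\omega)=-\log(1-e^{\mathrm i\omega})$, so for complex vectors $x$,

$$\bar x^\top N_0x=\frac1{2\pi}\int_0^{2\pi}f(\omega)\Big|\sum_jx_je^{\mathrm ij\omega}\Big|^2d\omega.$$

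Since $\operatorname{Re}f\ge-\log2$ and $|\operatorname{Im}f|\le\pi/2$, the symmetric part $H$ of $N_0$ satisfies $H\succeq-(\log2)I$ and $\|N_0-H\|\le\pi/2$. Testing on the constant vector shows that the largest eigenvalue $\mu$ of $H$ is at least $\sum_{j<k}(1-j/k)/j$, which diverges with $k$.

Put $D=\{H+(\log 2)I\}/(\mu+\log2)$ and $N=N_0/(\mu+\log2)$. Then $N$ is nilpotent and $\|N-D\|\to0$ as $k\to\infty$. After an orthogonal change of basis, $D=\operatorname{diag}(t_1,\dots,t_k)$ with $t_l\in[0,1]$ and $t_k=1$.

Choose polynomials $\sum_iZ_{w,i}t^i$ that are uniformly within $\eta/2$ of $Z_w(t)$ and have $Z_{w,0}=Z_w(0)$. For large $k$, the matrix $Z'_w=\sum_iN^i\otimes Z_{w,i}$ is within $\eta/2$ of $\sum_iD^i\otimes Z_{w,i}$. In the original basis it is block triangular, with every diagonal block equal to $Z_w(0)$. ■

## 4 Limits of PCG Theory

We now state the main result.

**Theorem 1** *Let $\mathcal W$ be a nonempty finite set of pairwise inequivalent, asymmetric minimal schedules on $J$ components. Let $\lambda_w\in(0,1)$ for $w\in\mathcal W$, and let $\varepsilon>0$. There is a nondegenerate Gaussian target, with finite-dimensional vector components, for which*

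*(a) $r(w)=\lambda_w$ for every $w\in\mathcal W$;*

*(b) every proper schedule $v$ with $m$ steps has $\|F_v\|\ge1-m\varepsilon$, and has $r(v)\ge1-m\varepsilon$ if it is minimal and symmetric.*

By (b), the rates can be prescribed while all the cyclic-permutation bounds of the schedules in $\mathcal W$ are as close to one as we please. For PCG samplers we obtain the following.

**Corollary 1** *Let $u$ be an asymmetric minimal schedule, such as an ordinary schedule with at least three steps.*

*(a) For each $\varepsilon\in(0,1)$, there is one Gaussian target with vector components for which $r(u)=\varepsilon$ and $r(v)\ge1-\varepsilon$ for every proper descendant $v$ not equivalent to $u$.*

*(b) A proper schedule $v$, of any length, satisfies $r(v)\le r(u)$ for all targets if and only if its core is equivalent to $u$.*

*Proof:* Consider any finite set of proper schedules whose cores are not equivalent to $u$. Apply Theorem 1 to $u$ and one representative of each equivalence class of asymmetric cores. We can give $u$ the rate $\varepsilon$ and make the rates of all the cores, symmetric or not, as close to one as we please. The rates of the schedules themselves are fixed powers of these.

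There are finitely many descendants, each with the same length as $u$, so the core of a descendant is equivalent to $u$ only if the descendant is. This proves (a) and the necessity in (b). For sufficiency, $r(v)=r(u)^k\le r(u)$ for some $k\ge1$. ■

Symmetric parents behave differently. By (1), no descendant of a two-step parent is slower than that parent. For longer symmetric parents, a standard projection estimate (Badea *et al.*, 2011; Chlebicka *et al.*, 2025) gives the following bound. Thus the conclusion of Corollary 1(a) is special to asymmetric parents.

**Proposition 1** *If $u$ is a symmetric minimal schedule with $m$ steps, then for every target and every descendant $v$,*

$$r(v)^2\le1-\{1-r(u)^{1/2}\}^2/m^3.$$

*Proof:* Let $f\in L_0^2(\pi)$ have norm one, and put $\Delta=1-\|F_vf\|^2$. As the projections in $F_v$ are applied to $f$, the squared increments sum to $\Delta$. Every intermediate function is therefore within $(m\Delta)^{1/2}$ of $f$. For each step $S$ of $u$, one of these functions lies in the range of $F_S$, so $\|f-F_Sf\|\le(m\Delta)^{1/2}$. Telescoping in (1) gives $r(u)^{1/2}\ge1-m(m\Delta)^{1/2}$. Solve for $\Delta$ and use $r(v)\le\|F_v\|$. ■

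Theorem 1 rests on the next result. It allows us to perturb the dominant parts of all the iteration matrices independently. The essential point is that the permitted size $\eta$ does not depend on the number $k$ of summands.

**Theorem 2** *Let $\mathcal W$ be as in Theorem 1, let $[t_-,t_+]\subset(0,1)$, and let $\zeta>0$. There are $\eta>0$ and continuous, real, invertible $n_w\times n_w$ matrix functions $Z_w(t)$ on $[t_-,t_+]$, satisfying*

$$|\operatorname{spr}(Z_w(t)^{-1})-\operatorname{spr}T_w(Q(t))|<\zeta, \tag{5}$$

*with the following property. Let $k\ge1$ and $t_1,\dots,t_k\in[t_-,t_+]$, and let $Z'_w$, $w\in\mathcal W$, be real matrices with $\|Z'_w-\bigoplus_lZ_w(t_l)\|\le\eta$. Then each $Z'_w$ is invertible, and there is a positive definite precision matrix $Q'$ such that*

$$\operatorname{spr}T_w(Q')=\operatorname{spr}\big((Z'_w)^{-1}\big)\quad(w\in\mathcal W),\qquad \theta(Q')\le\min_l\theta(Q(t_l))+\zeta.$$

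*Proof of Theorem 1:* By Lemma 1, choose $t_-<t_+$ so that all rates in $\mathcal W$ are below $\min_w\lambda_w$ at $t_-$ and above $\max_w\lambda_w$ at $t_+$, and so that $\theta(Q(t_+))<\varepsilon/4$. Apply Theorem 2 with $\zeta<\varepsilon/4$ small enough that the continuous functions $\rho_w(t)=\operatorname{spr}(Z_w(t)^{-1})$ satisfy the same inequalities at $t_\pm$.

For $u\in\mathcal W$, let $\tau_u$ be the first $t$ with $\rho_u(t)=\lambda_u$. Apply Lemma 3 on $[t_-,\tau_u]$. Use the resulting $Z'_w$ for $w\ne u$, but take $Z'_u=\bigoplus_lZ_u(t_l)$. Theorem 2 gives a target on which $r(u)=\lambda_u$ and $r(w)=\rho_w(t_-)<\lambda_w$ for $w\neq u$.

Next apply Lemma 3 on $[t_-,t_+]$ and use the resulting $Z'_w$ for every $w$. This gives a target with $r(w)<\lambda_w$ for all $w$ and with $\theta<\varepsilon/2$.

The direct sum of these $|\mathcal W|+1$ precision matrices satisfies (a) and has $\theta<\varepsilon/2$. Part (b) follows from (3) and (1). ■

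*Proof of Theorem 2:* We couple $\bigoplus_lQ(t_l)$ weakly to auxiliary variables that encode the combinations of Lemma 2. The constants are chosen in the order $R,L,s,\delta,\eta$, and none depends on $k$ or on the points $t_l$.

*Part 1: trajectories.* Fix a schedule $w$ with $m$ steps and a square matrix $Z$. Call a sequence of matrices $x(1),x(2),\dots$ *$Z$-periodic* if $x(p+m)=x(p)Z$. We identify such a sequence with its first $m$ terms and put $\|x\|=\max_{p\le m}\|x(p)\|$.

For a word $c$, define $(K_cx)(p)=x(p\cdot c)$, and put $h(K)=\sum_ch_cK_c$. These operators preserve $Z$-periodicity and commute with left multiplication by a constant matrix. We have $K_{cd}=K_cK_d$ and $\|K_j\|\le\max(1,\|Z\|)$. If this maximum is at most $R$, then, also for infinite series $h$,

$$\|h(K)\|\le\|h\|_R:=\sum_c|h_c|R^{|c|},$$

where $|c|$ is the length of $c$. Note that $\|h^*\|_R=\|h\|_R$.

Let $\mathbf K$ apply $K_j$ to the rows belonging to component $j$, for each $j$. Call $x$ a *trajectory* for $Q$ if $x(p)=M_{S_p}x(p+1)$ for all $p$. By (2), this is equivalent to

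$$x=\mathbf K\{(I-Q)x\}. \tag{6}$$

A $Z$-periodic trajectory with $x(1)=U$ exists if and only if $T_wUZ=U$.

Let $\mathcal I$ be the set of pairs $i=(w,p)$, where $w\in\mathcal W$ and $p$ indexes a step of $w$. Let $h_i$ and $q_i$ be given by Lemma 2. For a $Z$-periodic sequence of the schedule $w$ and $1\le p\le m$, that lemma says

$$\{h_i(K)x\}(p)=\begin{cases}x(1)\,q_i(Z),&i=(w,p),\\0,&\text{otherwise,}\end{cases}\qquad\quad h_i^*(K)x=0. \tag{7}$$

By Lemma 1, the invariant subspace of $T_w(Q(t))$ belonging to the nonzero eigenvalues varies continuously on $[t_-,t_+]$. Choose a continuous real basis matrix $U_w(t)$ for it, and define $Z_w^0(t)$ by $T_wU_wZ^0_w=U_w$. Let $x^0_{w,t}$ be the corresponding trajectory. The eigenvalues of $Z^0_w(t)$ have modulus greater than one, so $q_i(Z^0_w(t))$ is invertible. By compactness there are $R>3$ and $L$ such that all the pairs $(x,Z)=(x^0_{w,t},Z^0_w(t))$ satisfy

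$$\|Z\|<R-2,\qquad\|x\|<L,\qquad\sigma_{\min}(x(1))>1/L,\qquad\|q_i(Z)^{-1}\|<L\quad(i\in\mathcal I). \tag{8}$$

Here $\sigma_{\min}(U)=\min_{\|a\|=1}\|Ua\|$.

*Part 2: the auxiliary graph.* For each word $c$ occurring in some $h_i$, take a path with $|c|$ vertices, labelled in order by the letters of $c$. Let $V$ be the vertex set of the disjoint union of these paths, $A$ its adjacency matrix, and $j(\alpha)$ the label of $\alpha\in V$. For $0<s<1/(2R)$, define

$$G_{\alpha\beta}=\sum_{e\ge0}\ \sum_{\alpha=\alpha_0\sim\cdots\sim\alpha_e=\beta}s^e\,j(\alpha_0)\cdots j(\alpha_e),$$

where the inner sum is over walks. This is a word-valued version of the Gaussian walk sums of Malioutov *et al.* (2006). Degrees are at most two, so the series converges in $\|\cdot\|_R$. Also $G_{\beta\alpha}=G_{\alpha\beta}^*$.

If $\alpha$ and $\beta$ are the first and last vertices of the path for $c$, then $\|s^{1-|c|}G_{\alpha\beta}-c\|_R=O(s)$. Define a $|V|\times|V|$ matrix $H_i$ with entry $s^{1-|c|}(h_i)_c$ at each such pair $(\alpha,\beta)$ and zeros elsewhere. Put

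$$\tilde h_i=\sum_{\alpha,\beta}(H_i)_{\alpha\beta}G_{\alpha\beta},\qquad G_0=\sum_\alpha G_{\alpha\alpha}.$$

Regard $I-sA$ as a precision matrix, with $\alpha$ assigned to component $j(\alpha)$. Fix $s$ so small that, for all $i$ and $w$,

$$\|\tilde h_i-h_i\|_R\le\frac1{4|\mathcal I|L^3},\qquad \operatorname{spr}T_w(I-sA)<1/R. \tag{9}$$

*Part 3: the coupled target.* Let $Q=\bigoplus_{l=1}^kQ(t_l)$. For $\delta>0$ and real $Jk\times Jk$ matrices $C_i$, put

$$\Gamma=\delta I+\sum_{i\in\mathcal I}\big(H_i\otimes C_i+H_i^\top\otimes C_i^\top\big),\qquad\text{subject to}\quad 2\sum_i\|H_i\|\,\|C_i\|\le\delta. \tag{10}$$

Then $0\preceq\Gamma\preceq2\delta I$. Let $B_\alpha$, $\alpha\in V$, be the block columns of $\Gamma^{1/2}$, so that $B_\alpha^\top B_\beta=\Gamma_{\alpha\beta}$. Introduce vectors $y_\alpha\in\mathbb R^{|V|Jk}$, and assign all of $y_\alpha$ to component $j(\alpha)$. Define $Q'$ by the quadratic form

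$$x^\top Qx+\sum_{\alpha,\beta}(I-sA)_{\alpha\beta}\,y_\alpha^\top y_\beta-2\sum_\alpha y_\alpha^\top B_\alpha x.$$

Let $Q''$ be the matrix obtained by omitting the last sum. It is a direct sum of copies of $I-sA$ and of members of the compact family $Q(t)$, and $\|Q'-Q''\|\le(2|V|\delta)^{1/2}$. The eigenvalues of $Q''$ lie in a fixed compact subinterval of $(0,\infty)$. For small $\delta$, it follows that $Q'$ is positive definite and that the inverses of its principal submatrices are uniformly bounded. Each $M_S$, and hence each $T_w$, changes by $O(\delta^{1/2})$ when $Q''$ is replaced by $Q'$, uniformly in $k$.

By (8), (9), and compactness, the resolvent of $T_w(Q'')$ is uniformly bounded on the circle $|\lambda|=1/R$. For small $\delta$, no eigenvalue therefore meets this circle along the segment from $T_w(Q'')$ to $T_w(Q')$. Consequently,

$$T_w(Q')\text{ has exactly }kn_w\text{ eigenvalues with }|\lambda|>1/R,\text{ and none with }|\lambda|=1/R, \tag{11}$$

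counted with multiplicity. Testing on a vector supported in one summand $Q(t_l)$ also gives $\theta(Q')\le\min_l\theta(Q(t_l))+\zeta$ for small $\delta$.

For $Q'$, equation (6) reads

$$x=\mathbf K\Big\{(I-Q)x+\sum_\alpha B_\alpha^\top y_\alpha\Big\},\qquad y_\alpha=K_{j(\alpha)}\Big\{B_\alpha x+s\sum_\beta A_{\alpha\beta}y_\beta\Big\}.$$

Suppose $\|Z\|\le R$. Since $2sR<1$, the second system is a contraction on $Z$-periodic sequences, with unique solution $y_\alpha=\sum_\beta G_{\alpha\beta}(K)B_\beta x$. Substituting this and using (10), we find that a $Z$-periodic $x$ extends to a $Z$-periodic trajectory for $Q'$ if and only if

$$x=\mathbf K\Big[(I-Q)x+\delta G_0(K)x+\sum_i\big\{C_i\tilde h_i(K)x+C_i^\top\tilde h_i^*(K)x\big\}\Big]. \tag{12}$$

This equation is exact, and it is affine in the $C_i$.

*Part 4: definition of $Z_w(t)$.* First take $k=1$, $t_1=t$, and all $C_i=0$. The matrix $T_w(Q')$ is continuous in $(t,\delta)$, including at $\delta=0$. By (11), so is its real spectral projection for $|\lambda|>1/R$. Apply this projection to $U_w(t)$ padded with zeros. For small $\delta$, this gives a continuous basis matrix $U$ for its range.

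Define $Z_w(t)$ by $T_w(Q')UZ_w(t)=U$, and let $x_{w,t}$ be the $x$-part of the corresponding trajectory. These are continuous in $t$, and they converge uniformly to $Z_w^0(t)$ and $x^0_{w,t}$ as $\delta\to0$. Fix $\delta>0$ small enough that the conclusions of Part 3 hold, that (5) holds, and that every pair $(x_{w,t},Z_w(t))$ satisfies (8).

*Part 5: solving for the couplings.* Given $t_1,\dots,t_k$, form the block diagonal matrices $Z_w=\bigoplus_lZ_w(t_l)$ and $x_w(p)=\bigoplus_lx_{w,t_l}(p)$. By compactness they satisfy (8) with a margin independent of $k$. Equation (12) with all $C_i=0$ holds block by block, so

$$x_w=\mathbf K\xi_w,\qquad\text{where}\quad\xi_w=(I-Q)x_w+\delta G_0(K)x_w,$$

and $\|\xi_w\|$ is uniformly bounded.

Now let $\|Z'_w-Z_w\|\le\eta\le1$. Write $K'$ and $\mathbf K'$ for the operators on $m$-tuples defined using $Z'_w$ in place of $Z_w$. We have $\|K'_j-K_j\|\le\eta$, and both operators have norm at most $R-1$. Since $\ell(R-1)^{\ell-1}\le R^\ell$, it follows that $\|G_0(K')-G_0(K)\|\le\eta\|G_0\|_R$. Keep the $m$-tuple $\xi_w$ fixed, and define

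$$x'_w=\mathbf K'\xi_w,\qquad b_w=\xi_w-(I-Q)x'_w-\delta G_0(K')x'_w.$$

Then $\|x'_w-x_w\|$ and $\|b_w\|$ are $O(\eta)$, uniformly in $k$. For small $\eta$, the pairs $(x'_w,Z'_w)$ still satisfy (8). They satisfy (12) provided that

$$\sum_i\big\{C_i\tilde h_i(K')x'_w+C_i^\top\tilde h_i^*(K')x'_w\big\}=b_w\qquad\text{for all }w\in\mathcal W. \tag{13}$$

For $i=(w,p)$, we seek $C_i$ in the form

$$C_i=Y_i\,q_i(Z'_w)^{-1}\,x'_w(1)^+,$$

where $Y_i$ is a real $Jk\times kn_w$ matrix and $x'_w(1)^+$ is the Moore–Penrose left inverse. By (8), $\|C_i\|\le L^2\|Y_i\|$.

If each $\tilde h_i$ were replaced by $h_i$, then by (7) the $p$th term of the left side of (13) would be exactly $Y_{(w,p)}$. Thus (13) has the form $Y+\mathcal LY=b$, with $\mathcal L$ linear. In the norm $\max_i\|Y_i\|$, the bounds (8) and (9) give

$$\|\mathcal L\|\le2|\mathcal I|\cdot L^2\cdot\frac1{4|\mathcal I|L^3}\cdot L=\frac12.$$

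Hence (13) has a solution with $\max_i\|Y_i\|\le2\max_w\|b_w\|=O(\eta)$. For $\eta$ small, independently of $k$, the resulting $C_i$ meet the constraint in (10). They define one precision matrix $Q'$ that serves all the schedules.

For each $w$, the sequence $x'_w$ now extends to a $Z'_w$-periodic trajectory for $Q'$. Its first term $U'$ has full column rank, because $x'_w(1)$ does, and $T_w(Q')U'Z'_w=U'$. Therefore $Z'_w$ is invertible, and the $kn_w$ eigenvalues of $(Z'_w)^{-1}$ are eigenvalues of $T_w(Q')$, with multiplicity. They have modulus greater than $1/R$, because $\|Z'_w\|<R$. By (11), all the remaining eigenvalues have modulus less than $1/R$. Thus $\operatorname{spr}T_w(Q')=\operatorname{spr}((Z'_w)^{-1})$. ■

## 5 Concluding Remarks

For ordinary parents, we can now say exactly how far the PCG comparison extends to the spectral radius. With two steps, every descendant is at least as fast as its parent. With three or more, this holds for all targets only when the descendant draws directly from the target or is equivalent to the parent, and one Gaussian target makes all the other descendants slow at once. A nontrivial guarantee on the rate must therefore use properties of the target.

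The matrices $T_w$ are also the error propagation matrices of block Gauss–Seidel and multiplicative Schwarz iterations, so Theorem 1 applies to those methods. For example, with $P\ge3$ blocks of sufficient size, the $(P-1)!/2$ inequivalent orderings can be given any convergence factors in $(0,1)$ by one positive definite matrix.

The results have three limitations. First, our targets are high-dimensional, and we give no bound on their dimension. Second, we do not determine the joint range of the rates when symmetric schedules are included. Third, a small rate may take effect only after a long transient. In Corollary 1(a) this is unavoidable: the proof of Proposition 1 shows that a descendant with $r(v)\ge1-\varepsilon$ forces $\|F_u^n\|\ge1-nm(2m\varepsilon)^{1/2}$. The results thus limit what can be proved about spectral radii, and they are consistent with the practical gains reported for PCG samplers.
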